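\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\df}{\,\mathrm{d}}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=1pt,topsep=3pt}

\title{A short proof that penalising the biases\\ enforces uniqueness and sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penalising the biases of a ReLU network changes which interpolators have minimal norm. For univariate networks with one hidden layer and a free skip connection, Boursier and Flammarion computed the resulting cost of a function and showed by dynamic programming that the interpolator of minimal cost is unique. They also stated that it has the fewest possible kinks when the data have no long convex or concave stretch. We give short, self-contained proofs, in which one supporting hyperplane and the Cauchy--Schwarz inequality replace the dynamic program. The cost formula and uniqueness are obtained in full generality. The sparsity statement needs a correction: it can fail, by one kink, when the origin lies between the first two or the last two inputs. We prove it for every data set on which it is true, and describe the exceptions exactly.
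\end{abstract}

\section{Introduction}\label{sec:intro}

A wide neural network can fit its training data in many ways, and weight decay chooses among them through the norm of the parameters. With one hidden ReLU layer and a scalar input, this choice can be studied exactly. If the biases are left out of the norm, the cost of a function $f$ is essentially the total variation of the measure $f''$ \citep{savarese}, and there are often infinitely many interpolators of minimal cost \citep{debarre}. \citet{bf} found that counting the biases weights this total variation by $\sqrt{1+x^2}$. This leads to two questions.

\begin{question}\label{qu:unique}
Why does the weight $\sqrt{1+x^2}$ single out one interpolator?
\end{question}
\begin{question}\label{qu:sparse}
When does this interpolator have as few kinks as the data allow?
\end{question}

\citet{bf} approach both questions in several stages. They merge neurons with the same activation pattern, reparameterise interpolators by their slopes, and obtain two dynamic programs joined at the origin. An induction then gives convexity, upper and lower slope bounds, and a strict convexity alternative for the value functions. Uniqueness requires a further study of the junction, and sparsity a case analysis on the length and position of each convex stretch.

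We know of no other proof of these results. \citet{joshi} quote the uniqueness theorem in their study of noisy interpolation on $[0,1]$, and reprove one case of the kink count. \citet{kim} use convex duality to show that uniqueness can fail without the skip connection or in higher dimension. \citet{drabik} settle the corresponding classification problems, under a sign condition on the inputs.

Our argument uses a dual certificate, a standard tool in optimisation over measures \citep[see e.g.][]{duval}. Two earlier uses are especially close. \citet{debarre} analyse the unweighted problem with piecewise affine certificates, and obtain uniqueness when the certificate reaches its bound only at isolated points. \citet[Lemma~3.7]{delgrande} show by Cauchy--Schwarz that a ReLU certificate reaches its bound at most once per activation region; their uniqueness result needs additional linear independence conditions. What we add is a comparison of adjacent regions and an examination of the two extreme ones. These two steps are enough to answer both questions.

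\paragraph{Contributions.}
Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:norm} derives the cost formula directly from finite networks. Section~\ref{sec:certificate} introduces the certificate, a polygonal line between the two branches of the hyperbola $y^2-x^2=1$. The certificate is never computed: we only need three facts about where such a line can touch the hyperbola. Section~\ref{sec:properties} deduces uniqueness and sparsity from them.

Theorems~\ref{thm:norm} and~\ref{thm:unique} below are Theorems~1 and~2 of \citet{bf} at full strength. Their Theorem~3, on sparse recovery, is false as stated, as Example~\ref{ex:counter} shows with four points. Our Theorem~\ref{thm:recovery} proves its conclusion under the weakest possible additional condition on the inputs, and shows that it never fails by more than one kink. Appendix~\ref{app:ends} decides all remaining data sets.

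The main text gives the statements and ideas. Their complete proofs, in Appendices~\ref{app:norm} to~\ref{app:properties}, use no result from the works above.

\section{Infinite width networks}\label{sec:setting}

We write $z_+=\max(z,0)$ and $\omega(x)=\sqrt{1+x^2}$. A network of width $m$ with a free skip connection is a function
\[
f_{\theta,a_0,b_0}(x)=a_0x+b_0+\sum_{j=1}^m a_j(w_jx+b_j)_+,\qquad \theta=(a_j,w_j,b_j)_{j=1}^m\in\R^{3m}.
\]
Following \citet{ongie} and \citet{bf}, the representational cost of $f:\R\to\R$ is
\[
\bar R_1(f)=\lim_{\varepsilon\to0^+}\ \inf_{m,\theta,a_0,b_0}\Big\{\tfrac12\|\theta\|_2^2\ :\ |f_{\theta,a_0,b_0}-f|\le\varepsilon\text{ on }[-1/\varepsilon,1/\varepsilon]\Big\}.
\]
Set $V(f)=\int\omega\df|f''|$ if $f$ is continuous and its distributional second derivative is a Radon measure, and $V(f)=\infty$ otherwise. When $V(f)<\infty$, there are $a_0,b_0\in\R$ such that
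\begin{equation}\label{eq:rep}
f(x)=a_0x+b_0+\int(x-t)_+\df f''(t).
\end{equation}
Indeed, the integral converges because $(x-t)_+\le|x|+|t|$, and it defines a Lipschitz function with second derivative $f''$.

The \emph{kinks} of a continuous function $f$ are the points of the support of $f''$. If there are finitely many, $f$ is piecewise affine, and the \emph{sign} of a kink is the sign of the change of slope there.

\section{Representational cost}\label{sec:norm}

\begin{thm}\label{thm:norm}
Every $f:\R\to\R$ satisfies $\bar R_1(f)=V(f)$. In particular, $\bar R_1(f)=\infty$ if $f$ is not Lipschitz.
\end{thm}

The cheapest neuron that changes the slope by $c$ at $t$ costs $|c|\,\omega(t)$. The lower bound passes to limits of networks by lower semicontinuity. For the upper bound, we round $t$ towards the origin in~\eqref{eq:rep}, which gives a finite network and does not increase the cost.

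\section{Certifying minimal norm interpolators}\label{sec:certificate}

Fix data $(x_i,y_i)_{i=1}^n$ with $n\ge2$ and $x_1<\dots<x_n$. An \emph{interpolator} is a continuous function with $f(x_i)=y_i$ for all $i$. By Theorem~\ref{thm:norm}, the minimal norm problem is
\begin{equation}\label{eq:problem}
\inf\{V(f)\ :\ f\text{ is an interpolator}\}.
\end{equation}
If the data lie on a line, that line is the only interpolator of zero cost and it has no kink. We therefore assume from now on that they do not, so that $n\ge3$.

The closed intervals $[x_i,x_{i+1}]$ are called \emph{cells}. Define the slopes of the data and their changes by
\[
\delta_i=\frac{y_{i+1}-y_i}{x_{i+1}-x_i}\quad(1\le i\le n-1),\qquad d_i=\delta_i-\delta_{i-1}\quad(2\le i\le n-1).
\]
For $2\le i\le n-1$, let $h_i$ be the hat function that is affine on each cell, equals $1$ at $x_i$, and vanishes outside $(x_{i-1},x_{i+1})$. The labels $(x_j-t)_+$ have slope changes $h_i(t)$, and slope changes determine the labels up to an affine function. So, by~\eqref{eq:rep}, a measure $\mu$ with $\int\omega\df|\mu|<\infty$ is the second derivative of an interpolator if and only if
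\begin{equation}\label{eq:moments}
\int h_i\df\mu=d_i\qquad\text{for }2\le i\le n-1.
\end{equation}
A supporting hyperplane in $\R^{n-2}$ now gives the usual duality statement.

\begin{lem}\label{lem:certificate}
Problem~\eqref{eq:problem} has a minimiser. Moreover, there is a linear combination $\eta$ of the $h_i$ such that $|\eta|\le\omega$ on $\R$ and, for every minimiser $f$, we have $\eta=\omega$ on the support of the positive part of $f''$ and $\eta=-\omega$ on the support of its negative part.
\end{lem}

Fix such a certificate $\eta$. Call $t$ a \emph{contact} if $|\eta(t)|=\omega(t)$, and give it the sign of $\eta(t)$. All contacts lie in $(x_1,x_n)$, since $\eta$ vanishes elsewhere. The next lemma replaces the dynamic program.

\begin{lem}\label{lem:contacts}
The contacts have the following properties.
\begin{enumerate}
\item If a cell contains two contacts, they are its endpoints and have opposite signs.
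\item For $2\le i\le n-1$, all contacts in $(x_{i-1},x_{i+1})$ have the same sign.
\item At most one contact lies outside $[x_2,x_{n-1}]$. If it lies in $(x_1,x_2)$, it equals $-1/x_1$, and $x_1x_2<-1$. If it lies in $(x_{n-1},x_n)$, it equals $-1/x_n$, and $x_{n-1}x_n<-1$.
\end{enumerate}
\end{lem}

The idea is that a contact inside a cell is a point of tangency, and a tangent to a hyperbola never meets either branch again. In particular there are finitely many contacts. Hence \emph{every minimiser is piecewise affine, and each of its kinks is a contact of the same sign}.

\section{Properties of the minimal norm interpolator}\label{sec:properties}

\begin{thm}\label{thm:unique}
Problem~\eqref{eq:problem} has exactly one minimiser $f_\star$.
\end{thm}

The difference of two minimisers vanishes on the first or the last cell by Lemma~\ref{lem:contacts}(iii), and Lemma~\ref{lem:contacts}(i) carries this from each cell to its neighbours.

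\subsection{Recovering a sparsest interpolator}

A \emph{run} is a maximal set $J=\{p,\dots,q\}\subset\{2,\dots,n-1\}$ of consecutive indices on which $d_i$ is nonzero and has constant sign. Its \emph{span} is $[x_p,x_q]$. Let
\[
N=\sum_{J\text{ run}}\big\lceil|J|/2\big\rceil.
\]
The following bound is known; see \citet[Theorem~4]{debarre} and \citet[Lemma~4]{bf}. We reproduce the counting argument of the latter.

\begin{lem}\label{lem:lower}
Every interpolator has at least $N$ kinks.
\end{lem}

In the other direction, Lemma~\ref{lem:contacts}(ii) says that no cancellation occurs in~\eqref{eq:moments} when $\mu=f_\star''$. This locates the kinks of $f_\star$.

\begin{lem}\label{lem:upper}
The minimiser $f_\star$ has the following properties.
\begin{enumerate}
\item Each kink in $(x_{i-1},x_{i+1})$ has the sign of $d_i$. In particular, there is none if $d_i=0$.
\item Each kink in $[x_2,x_{n-1}]$ lies in the span of a run, and the span of a run $J$ contains at most $\max(1,|J|-1)$ kinks.
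\end{enumerate}
\end{lem}

The two counts $\lceil|J|/2\rceil$ and $\max(1,|J|-1)$ agree exactly when $|J|\le3$. This explains the first assumption below, which is Assumption~1 of \citet{bf}. The second one excludes the outer contact of Lemma~\ref{lem:contacts}(iii).

\begin{assumption}\label{ass:runs}
Every run has at most three elements.
\end{assumption}
\begin{assumption}\label{ass:ends}
$x_1x_2\ge-1$ and $x_{n-1}x_n\ge-1$.
\end{assumption}

Assumption~\ref{ass:ends} can only fail if the origin is interior to the first or the last cell. It always holds for inputs in $[-1,1]$.

\begin{thm}\label{thm:recovery}
Under Assumption~\ref{ass:runs}, $f_\star$ has at most $N+1$ kinks. If Assumption~\ref{ass:ends} also holds, then $f_\star$ has exactly $N$ kinks, and is therefore a sparsest interpolator.
\end{thm}

Theorem~3 of \citet{bf} asserts that $f_\star$ is a sparsest interpolator under Assumption~\ref{ass:runs} alone. The following data refute this.

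\begin{ex}\label{ex:counter}
Take the points $(-3,0)$, $(3,6)$, $(4,8)$, $(5,11)$. Their slopes are $1,2,3$, so $d_2=d_3=1$ and Assumption~\ref{ass:runs} holds. By~\eqref{eq:moments}, the only interpolator with at most one kink is $\max(x+3,\,3x-4)$, whose cost is $2\,\omega(7/2)=\sqrt{53}>7$. The function $2x_++(x-4)_+$ also interpolates, at cost $2+\sqrt{17}<7$. Hence $f_\star$ is not a sparsest interpolator.
\end{ex}

\begin{rem}
In this example, Lemmas~\ref{lem:contacts}(iii) and~\ref{lem:upper}(ii) force a kink at $1/3\in(x_1,x_2)$. This contradicts Lemma~3 of \citet{bf}, according to which $f_\star$ has slope $\delta_1$ at $x_1$. The proof of that lemma uses a lower bound on the slopes of the two value functions next to the origin. The bound is unavailable when one of them is a terminal value function, which is identically zero.
\end{rem}

\subsection{Application to classification}

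\citet[Corollary~1]{bf} deduce a classification result from their Theorem~3. That result survives the correction with no assumption on the inputs.

\begin{coro}\label{coro:margin}
Let $y_i\in\{-1,1\}$ for all $i$. Among the continuous functions with $y_if(x_i)\ge1$ for all $i$, every minimiser of $\bar R_1$ has the least possible number of kinks.
\end{coro}

The proof follows their reduction to regression, which they attribute to Gal Vardi. The possible extra kink is excluded by merging two kinks of the same sign, a step also used by \citet{drabik}.

\section{Conclusion}

Uniqueness and sparsity both follow from the way a polygonal line can touch the hyperbola $y^2-x^2=1$ while staying between its branches. This description accounts for the threshold of three in Assumption~\ref{ass:runs}. It also reveals the one additional kink that may appear, at $-1/x_1$ or $-1/x_n$. The free skip connection enters by making the certificate vanish at $x_1$ and $x_n$, which is where the proof of uniqueness starts.

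\appendix

\section{Discussing Assumption~\ref{ass:ends}}\label{app:ends}

This appendix decides whether $f_\star$ is a sparsest interpolator when Assumption~\ref{ass:runs} holds and Assumption~\ref{ass:ends} fails. No other proof depends on it.

After reflecting the inputs if necessary, we have $x_1x_2<-1$. Then $x_{n-1}\ge x_2>0$, so $(x_{n-1},x_n)$ contains no kink by Lemma~\ref{lem:contacts}(iii). If $d_2=0$, then $(x_1,x_2)$ contains none either, and $f_\star$ is sparsest by Lemmas~\ref{lem:lower} and~\ref{lem:upper}. Otherwise, after negating the labels if necessary, $d_2>0$. Let $\{2,\dots,q\}$ be the first run, so that $q\le4$.

Define a continuous function $\gamma$ on $[x_1,x_q]$ as follows. Start from $\gamma(x_1)=0$ and, on each successive cell $[x_j,x_{j+1}]$, take the affine function of largest slope that keeps $\gamma\le\omega$ on that cell. It touches $\omega$ at a point $t_j$ of the cell, which is unique by strict convexity. The points $t_j$ depend only on the inputs, and $t_1=-1/x_1$.

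\begin{prop}\label{prop:exact}
In this setting, $f_\star$ fails to be a sparsest interpolator if and only if $q\ge3$, the points $t_1,\dots,t_{q-1}$ are distinct, and there are $\alpha_1,\dots,\alpha_{q-1}>0$ such that
\[
\sum_{j=1}^{q-1}\alpha_jh_i(t_j)=d_i\qquad\text{for }2\le i\le q.
\]
\end{prop}

\begin{proof}
The least number of kinks of an interpolator is $N$. Indeed, both numbers are unchanged when the inputs are translated to become positive, and Theorem~\ref{thm:recovery} then applies.

Let $\nu$ be the restriction of $f_\star''$ to $(x_1,x_q]$. By Lemma~\ref{lem:upper}(i) and the absence of kinks in $(x_{n-1},x_n)$, the measure $\nu$ is positive and $(x_q,x_{q+1})$ contains no kink. Thus $\int h_i\df\nu$ equals $d_i$ for $i\le q$ and $0$ for $i>q$. The remainder $f_\star''-\nu$ has exactly $N-\lceil(q-1)/2\rceil$ atoms: at most that many by Lemma~\ref{lem:upper}(ii), and at least that many by Lemma~\ref{lem:lower} applied with slope changes $(0,\dots,0,d_{q+1},\dots,d_{n-1})$. By Lemma~\ref{lem:contacts}(i), $\nu$ has at most one atom in each of the first $q-1$ cells. Since $q\le4$, it follows that $f_\star$ fails to be sparsest exactly when $q\ge3$ and $\nu$ has $q-1$ atoms.

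Suppose that $\nu$ has $q-1$ atoms. Then each interval $(x_j,x_{j+1}]$ with $j<q$ contains a positive contact. So, given $\eta(x_j)$, the slope of $\eta$ on that cell is the largest one compatible with $\eta\le\omega$. By induction $\eta=\gamma$ on $[x_1,x_q]$. The atoms of $\nu$ are therefore $t_1,\dots,t_{q-1}$, and their masses are the required $\alpha_j$.

Conversely, given distinct $t_j$ and such $\alpha_j$, let $\tilde\nu$ put mass $\alpha_j$ at $t_j$. Since $\gamma$ is a linear combination of $h_2,\dots,h_q$ on $[x_1,x_q]$,
\[
\int\omega\df\tilde\nu=\int\gamma\df\tilde\nu=\int\gamma\df\nu\le\int\omega\df\nu.
\]
Replacing $\nu$ by $\tilde\nu$ in $f_\star''$ thus preserves~\eqref{eq:moments} and does not increase the cost. Theorem~\ref{thm:unique} gives $\nu=\tilde\nu$, which has $q-1$ atoms.
\end{proof}

In particular, no weaker condition on the inputs can replace Assumption~\ref{ass:ends} when $n\ge4$. If $x_1x_2<-1$, the construction on the first two cells gives $x_1<t_1<x_2<t_2\le x_3$. The labels $y_i=(x_i-t_1)_++(x_i-t_2)_+$ then have the single run $\{2,3\}$ and meet the conditions of Proposition~\ref{prop:exact}.

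\section{Proof of Section~\ref{sec:norm}}\label{app:norm}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
A neuron $a(wx+b)_+$ is constant if $w=0$. Otherwise it changes the slope by $a|w|$ at $-b/w$, and
\[
|aw|\,\omega(-b/w)=|a|\sqrt{w^2+b^2}\le\tfrac12(a^2+w^2+b^2).
\]
Hence $V(f_{\theta,a_0,b_0})\le\frac12\|\theta\|_2^2$. For continuous $f$, the Riesz representation theorem gives
\[
V(f)=\sup\Big\{\int f\varphi''\df x\ :\ \varphi\in C_c^\infty(\R),\ |\varphi|\le\omega\Big\},
\]
so $V$ is lower semicontinuous under locally uniform convergence. If $\bar R_1(f)<\infty$, then $f$ is a locally uniform limit of networks with $\frac12\|\theta\|_2^2\to\bar R_1(f)$. Therefore $V(f)\le\bar R_1(f)$.

Conversely, let $V(f)<\infty$. Then~\eqref{eq:rep} holds, and in particular $f$ is Lipschitz. For $c\neq0$, the function $c(x-t)_+$ is a neuron of cost $|c|\,\omega(t)$: take $w=\sqrt{|c|/\omega(t)}$, $b=-tw$ and $a=c/w$. Let $\pi_k(t)$ be the point of $\frac1k\mathbb{Z}\cap[-k,k]$ that lies between $0$ and $t$ and is closest to $t$. Replacing $(x-t)_+$ by $(x-\pi_k(t))_+$ in~\eqref{eq:rep} gives a finite network $f_k$ with
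\[
\tfrac12\|\theta\|_2^2\le\int\omega(\pi_k(t))\df|f''|(t)\le V(f)
\qquad\text{and}\qquad
\|f_k-f\|_\infty\le\int|t-\pi_k(t)|\df|f''|(t).
\]
The last integral tends to $0$ by dominated convergence. Hence $\bar R_1(f)\le V(f)$.
\end{proof}

\section{Proofs of Section~\ref{sec:certificate}}\label{app:certificate}

\subsection{Proof of Lemma~\ref{lem:certificate}}

Write $h=(h_2,\dots,h_{n-1})$ and $d=(d_2,\dots,d_{n-1})\neq0$. Let $K\subset\R^{n-2}$ be the convex hull of the points $\pm h(t)/\omega(t)$ for $t\in[x_1,x_n]$. It is compact, and $0$ is in its interior because $h(x_2),\dots,h(x_{n-1})$ is the standard basis. Choose $\rho>0$ such that $d/\rho$ is on the boundary of $K$.

Writing $d/\rho$ as a convex combination of points $\pm h(t)/\omega(t)$ gives a finitely supported solution of~\eqref{eq:moments}, and so an interpolator, of cost at most $\rho$. A supporting hyperplane at $d/\rho$ gives a vector $\lambda$ with $\langle\lambda,d\rangle=\rho$ and $\langle\lambda,\cdot\rangle\le1$ on $K$. Then $\eta=\langle\lambda,h\rangle$ satisfies $|\eta|\le\omega$. For every interpolator $f$ of finite cost, \eqref{eq:moments} yields
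\[
\rho=\int\eta\df f''\le\int\omega\df|f''|=V(f).
\]
So the minimum is $\rho$ and is attained. For a minimiser the inequality is an equality, which forces $\eta=\omega$ on the support of the positive part of $f''$ and $\eta=-\omega$ on that of its negative part. \qed

\subsection{Proof of Lemma~\ref{lem:contacts}}

The tangent to $\omega$ at $t$ is $\ell_t(x)=(1+tx)/\omega(t)$. The Cauchy--Schwarz inequality for the vectors $(1,t)$ and $(1,x)$ gives
\begin{equation}\label{eq:cs}
|\ell_t(x)|<\omega(x)=\ell_x(x)\qquad\text{for }x\ne t.
\end{equation}
If a contact $t$ of sign $\pm$ is interior to a cell, then $\omega\mp\eta$ is differentiable at $t$ and attains its minimum $0$ there. Hence $\eta=\pm\ell_t$ on that cell.

(i) By~\eqref{eq:cs}, a cell with an interior contact has no other contact. If both endpoints of a cell were contacts of the same sign, $|\eta|$ would be a chord of the strictly convex function $\omega$ on that cell, contradicting $|\eta|\le\omega$.

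(ii) Suppose that $s<t$ are contacts of opposite signs in $(x_{i-1},x_{i+1})$. By (i) they do not share a cell, so $s<x_i<t$. Evaluating $\eta(x_i)$ from both sides gives $\ell_s(x_i)+\ell_t(x_i)=0$. But the affine function $\ell_s+\ell_t$ is positive at $s$ and at $t$ by~\eqref{eq:cs}, and hence at $x_i$.

(iii) A contact $t\in(x_1,x_2)$ satisfies $\ell_t(x_1)=\pm\eta(x_1)=0$, that is, $tx_1=-1$. Thus $x_1<0<t<x_2$ and $x_1x_2<-1$. Likewise, a contact in $(x_{n-1},x_n)$ equals $-1/x_n$ and forces $x_{n-1}<0$ and $x_{n-1}x_n<-1$. The two cannot both occur, since $x_2\le x_{n-1}$. \qed

\section{Proofs of Section~\ref{sec:properties}}\label{app:properties}

\subsection{Proof of Theorem~\ref{thm:unique}}

A minimiser exists by Lemma~\ref{lem:certificate}. Let $g$ be the difference of two minimisers. It vanishes at every $x_i$ and has kinks only at contacts. So $g$ vanishes on every cell without an interior contact, and there is such a cell by Lemma~\ref{lem:contacts}(iii).

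Suppose that $g$ vanishes on a cell, and that an adjacent cell $I$ has an interior contact $t$. By Lemma~\ref{lem:contacts}(i), $t$ is the only contact in $I$. Thus $g$ has no kink at the common endpoint, and stays zero as far as $t$. Between $t$ and the other endpoint of $I$, it is affine and zero at both ends. Hence $g$ vanishes on $I$.

It follows that $g=0$ on $[x_1,x_n]$. As all contacts lie in $(x_1,x_n)$, we get $g=0$ on $\R$. \qed

\subsection{Proof of Lemma~\ref{lem:lower}}

Let $f$ be an interpolator with finitely many kinks. If $d_i\neq0$, then~\eqref{eq:moments} gives a kink in $(x_{i-1},x_{i+1})$ with the sign of $d_i$. In each run $\{p,\dots,q\}$, choose such a kink for $i=p,p+2,p+4,\dots$ Any two chosen indices either differ by at least $2$, so that their intervals are disjoint, or are consecutive and in different runs, so that their signs are opposite. The $N$ chosen kinks are therefore distinct. \qed

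\subsection{Proof of Lemma~\ref{lem:upper}}

(i) The kinks of $f_\star$ in $(x_{i-1},x_{i+1})=\{h_i>0\}$ share one sign by Lemma~\ref{lem:contacts}(ii). If there is such a kink, then $d_i=\int h_i\df f_\star''$ is nonzero and has that sign.

(ii) By (i), a kink in $[x_2,x_{n-1}]$ either is a point $x_i$ with $d_i\ne0$, or lies in some $(x_i,x_{i+1})$ with $d_id_{i+1}>0$. In both cases it lies in the span of a run and has the sign of that run. The span of $J$ is a point if $|J|=1$. Otherwise it consists of $|J|-1$ cells, each containing at most one kink of that sign by Lemma~\ref{lem:contacts}(i). \qed

\subsection{Proof of Theorem~\ref{thm:recovery}}

For $|J|\le3$ we have $\max(1,|J|-1)=\lceil|J|/2\rceil$. So $f_\star$ has at most $N$ kinks in $[x_2,x_{n-1}]$ by Lemma~\ref{lem:upper}(ii). By Lemma~\ref{lem:contacts}(iii), it has at most one other kink, and none under Assumption~\ref{ass:ends}. Lemma~\ref{lem:lower} gives the matching lower bound. \qed

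\subsection{Proof of Corollary~\ref{coro:margin}}

Let $r$ be the number of indices $i$ with $y_i\neq y_{i+1}$, and let $f$ be a minimiser. If $r\le1$, some affine function is feasible, so $f$ is affine. Assume $r\ge2$. A feasible piecewise affine function has $r$ pieces with slopes of alternating signs, and hence at least $r-1$ kinks. We show that $f$ has at most $r-1$.

In the $k$-th cell $[x_i,x_{i+1}]$ on which the label changes, put $\epsilon_k=y_{i+1}$ and choose $u_k<v_k$ with $f(u_k)=-\epsilon_k$ and $f(v_k)=\epsilon_k$. Let $g$ be the minimal norm interpolator of these values at $u_1<v_1\le u_2<\dots<v_r$, with coinciding points counted once. These data have $r-1$ runs. The $k$-th has at most two elements, sign $-\epsilon_k$ and span $[v_k,u_{k+1}]$.

By Lemma~\ref{lem:upper}(i), $\epsilon_kg$ is concave on that span, and so is at least $1$ there. Similarly, $\epsilon_1g$ is concave on $(-\infty,v_1]$, and so is at most $-1$ on $(-\infty,u_1]$. The right end is symmetric. Thus $g$ is feasible for the classification problem, so $V(f)\le V(g)$, and Theorem~\ref{thm:unique} gives $f=g$.

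By Lemmas~\ref{lem:upper}(ii) and~\ref{lem:contacts}(iii), $f$ can exceed $r-1$ kinks only by having one in every span and an outer one, say $s\in(u_1,v_1)$. Let $t$ be the kink in $[v_1,u_2]$. Together they contribute $-\epsilon_1\big(\alpha(x-s)_++\beta(x-t)_+\big)$ to $f$, with $\alpha,\beta>0$. Replace this term by
\[
-\epsilon_1(\alpha+\beta)\Big(x-\frac{\alpha s+\beta t}{\alpha+\beta}\Big)_+.
\]
This leaves $f$ unchanged outside $(s,t)$ and increases $\epsilon_1f$ on $(s,t)$, where all training labels equal $\epsilon_1$. The new function is feasible, and has smaller cost by strict convexity of $\omega$. This contradicts the minimality of $f$. \qed

\end{document}
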